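\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Val}{\mathrm{Val}}

\title{On the Price of Locality at Every Horizon in Non-Stationary\\ Cooperative Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a logarithmic factor, how much a team of $N$ mean-field agents can lose by acting locally, for every horizon and every way of discounting. Rewards and transitions may change arbitrarily with time, and no mixing or concavity is assumed. Let $w_t$ be the weight of time $t$ in the objective, $L_t$ the sensitivity of the transitions to the population, and $A_t\triangleq\prod_{s<t}(1+L_s)$. We prove that a local policy is within $\mathcal{O}(\sum_t w_t\min\{1,eA_t\})$ of the best centralised policy, where $e\triangleq[(|\cX|\log N)^{3/2}+\sqrt{|\cU|}]/\sqrt N$ and $\cX,\cU$ are the individual state and action spaces. For all $w_t$ and all $L_t\le1$, an eight-state example gives a matching lower bound with $1/\sqrt N$ in place of $e$. Thus sampling noise can be amplified by the coupling, but it does not accumulate. The upper bound comes from a structural theorem: the population trajectory of any centralised policy is within expected distance $\mathcal{O}(eA_t)$ of the mean-field trajectory of a random local policy, at all times $t$.
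\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning (MARL), many agents try to maximize a common reward. A central controller that sees the whole population can react to each of its random fluctuations. Such a controller is rarely available, so in practice each agent acts on its own state. We call the resulting loss the \textit{price of locality}.

\citet{mondal} bounded this price using mean-field control (MFC). Their theorem requires $\gamma S_P<1$, where $\gamma$ is the discount factor and $S_P\ge1$ collects the Lipschitz constants of the transitions and of the competing policy. When values are normalised to a reward per step, their bound is of order
\begin{align}
\frac{1}{1-\gamma S_P}\cdot\frac{\sqrt{|\cX|}+\sqrt{|\cU|}}{\sqrt N}.\label{eq:old}
\end{align}
This is vacuous once the horizon $1/(1-\gamma)$ exceeds $\sqrt N$, however weak the coupling is. The reason is that every step produces a fluctuation of size $1/\sqrt N$, and the analysis adds these up.

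The usual remedy is to assume that the system forgets its past. This excludes irreversible decisions and periodic schedules. Moreover, when the environment itself changes with time, there are no stationary distributions or recurrent classes to work with. It is also plausible that some assumption is needed, since a patient controller can wait for a rare fluctuation or collect many small ones. Does the advantage of central control really grow with the horizon? In this article, we show that it grows only as far as the coupling of the transitions amplifies a \textit{single} fluctuation.

\subsection{Our Contribution}

We allow arbitrary time-varying rewards and transitions, and we compete against all history-dependent centralised policies. Theorem~\ref{thm:track} shows that every such policy is tracked by a random local policy, with error $\mathcal{O}(A_t(|\cX|\log N)^{3/2}/\sqrt N)$ at time $t$. The hidden constant is universal. If the total coupling $\sum_tL_t$ is finite, the error is bounded over an infinite horizon.

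Theorem~\ref{thm:price} deduces that the price of locality is $\mathcal{O}(\sum_tw_t\min\{1,eA_t\})$. This needs no condition on the discount factor. Where (\ref{eq:old}) applies, it saves a full factor $1/(1-\gamma)$ at the cost of a factor $|\cX|\log^{3/2}N$. Theorem~\ref{thm:lower} shows that the formula is tight, up to $\log^{3/2}N$, for each sequence of weights and couplings. Finally, Theorem~\ref{thm:special} recovers the dependence $\sqrt{|\cX|}$ of (\ref{eq:old}) if a logarithm of the horizon is acceptable.

\subsection{Related Works}

\textbf{Mean-Field Approximation:} Convergence of $N$-agent values to mean-field values was studied by \citet{gast} and \citet{gu}, among others. \citet{motte} obtained a H\"older rate for every discount factor, with a constant that depends on the discount factor. \citet{yardim} showed, for mean-field games, that errors can grow exponentially with the horizon. For diffusions on a fixed horizon, \citet{lacker} described the limits of centralised controls as mixtures of mean-field controls, and \citet{munoz} obtained optimal rates using shadow flows. Theorem~\ref{thm:track} is a statement of this type in which the horizon is unrestricted.

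\textbf{Long Horizons:} \citet{bauerle} and \citet{bayraktar} treat the average reward of stationary models under ergodicity-type or contraction assumptions. Horizon-free sample complexities are known for a single agent with stationary transitions \citep{li,zhang}. Our bounds need neither stationarity nor ergodicity.

\textbf{Local Policies:} The localisation of mean-field policies is taken from \citet{mondal}. \citet{jackson} bound the loss of distributed controls for asymmetric diffusions with convex costs on a finite horizon.

\textbf{Techniques:} We use chaining \citep{dudley}, absorption of a variance by a negative term \citep{liang}, and potential-based reward shaping \citep{ng}. The splitting of space-time into tubes is inspired by the decomposition-separation theorem for non-homogeneous Markov chains, which goes back to Blackwell (see \citealp{sonin}). That theorem is not invoked. The proofs rely only on the minimax theorem and elementary martingale inequalities.

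\section{Model for Cooperative MARL}

There are $N\ge2$ agents with a finite state space $\cX$ and a finite action space $\cU$. Agent $i$ has state $x_t^i$ and action $u_t^i$ at time $t\in\{0,1,\cdots\}$. The initial states are fixed and have empirical distribution $\mu_0$. We write $\rho_t^N$ for the empirical distribution of the pairs $(x_t^i,u_t^i)$, and $\cF_t$ for the history of all states and actions up to and including time $t$.

Agent $i$ earns $r_t(x_t^i,u_t^i,\rho_t^N)$. Given $\cF_t$, the next states are independent, and $x_{t+1}^i\sim P_t(x_t^i,u_t^i,\rho_t^N)$. The functions $r_t,P_t$ are deterministic, and their values at different times need not be related. The average reward of a population $\rho\in\mathcal{P}(\cX\times\cU)$ is $\bar r_t(\rho)\triangleq\sum_{x,u}\rho(x,u)r_t(x,u,\rho)$.

A \textit{centralised} policy draws the joint action from an arbitrary distribution that depends on the entire history. A \textit{local} policy is a sequence $\pi=\{\pi_t\}$ of maps $\pi_t:\cX\to\mathcal{P}(\cU)$, under which the agents independently draw $u_t^i\sim\pi_t(x_t^i)$. Given weights $w_t\ge0$ with $\sum_tw_t=1$, the value of a policy is
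\begin{align*}
v_{\mathrm{MARL}}(\pi)\triangleq\sum_{t=0}^\infty w_t\,\E[\bar r_t(\rho_t^N)].
\end{align*}
Its supremum over centralised policies is $v^*_{\mathrm{MARL}}$. Discounting corresponds to $w_t=(1-\gamma)\gamma^t$, and a finite horizon $T$ to $w_t=1/T$ for $t<T$.

\section{The Mean-Field Control (MFC) Framework}

In an infinite population, a local policy $\pi$ generates a deterministic trajectory. Starting from $\mu_0^\pi=\mu_0$,
\begin{align*}
\rho_t^\pi(x,u)\triangleq\mu_t^\pi(x)\pi_t(x)(u),\qquad \mu_{t+1}^\pi\triangleq\sum_{x,u}\rho_t^\pi(x,u)P_t(x,u,\rho_t^\pi).
\end{align*}
Its mean-field value is $v_{\mathrm{MF}}(\pi)\triangleq\sum_tw_t\bar r_t(\rho_t^\pi)$, and $v^*_{\mathrm{MF}}$ is the supremum over $\pi$. As observed by \citet{mondal}, a mean-field policy that reads the state distribution can be made local by substituting its own deterministic trajectory. This leaves the mean-field value unchanged. Hence the output of any MFC solver can be used in Theorem~\ref{thm:price} below.

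\section{Main Results}

If $\rho,\rho'$ have state marginals $\mu,\mu'$ and action marginals $\nu,\nu'$, we set $\|\rho-\rho'\|\triangleq\max\{|\mu-\mu'|_1,|\nu-\nu'|_1\}$. This is at most $|\rho-\rho'|_1$. The following assumptions are imposed for all $t,x,u,\rho,\rho'$.

\begin{assumption}\label{as:r}
$|r_t(x,u,\rho)|\le M_R$ and $|r_t(x,u,\rho)-r_t(x,u,\rho')|\le L_R\|\rho-\rho'\|$.
\end{assumption}

\begin{assumption}\label{as:P}
$|P_t(x,u,\rho)-P_t(x,u,\rho')|_1\le L_t\|\rho-\rho'\|$.
\end{assumption}

The model of \citet{mondal} is the stationary case, with their Lipschitz constants doubled. Their Lipschitz assumption on policies is not needed. Throughout, $C$ and $c$ are positive universal constants that may change from line to line, and
\begin{align*}
A_t\triangleq\prod_{s<t}(1+L_s),\qquad S_R\triangleq M_R+L_R.
\end{align*}
The next two theorems are proven in Appendix~\ref{app:main}.

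\begin{theorem}\label{thm:track}
Let Assumption~\ref{as:P} hold. For every centralised policy, there is a random local policy $\pi$, defined jointly with the trajectory $\{\rho_t^N\}$ of the centralised policy, such that
\begin{align}
\E|\rho_t^N-\rho_t^\pi|_1\le CA_t\frac{(|\cX|\log N)^{3/2}}{\sqrt N},\qquad\forall t\in\{0,1,\cdots\}.\label{eq:track}
\end{align}
\end{theorem}

The policy $\pi$ is selected with knowledge of the whole trajectory. Each realisation of it is nevertheless an ordinary local policy, which is all that the next result needs.

\begin{theorem}\label{thm:price}
Let Assumptions~\ref{as:r} and~\ref{as:P} hold. If a local policy $\pi$ satisfies $v_{\mathrm{MF}}(\pi)\ge v^*_{\mathrm{MF}}-\epsilon$, then
\begin{align}
v^*_{\mathrm{MARL}}-v_{\mathrm{MARL}}(\pi)\le\epsilon+CS_R\sum_{t=0}^\infty w_t\min\{1,eA_t\},\qquad e\triangleq\frac{(|\cX|\log N)^{3/2}+\sqrt{|\cU|}}{\sqrt N}.\label{eq:price}
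\end{align}
\end{theorem}

The sum in (\ref{eq:price}) is what one would get if an error of size $e$ were made at time $0$ and the system were noiseless afterwards. Three cases are worth recording.
\begin{itemize}
\item If $\sum_tL_t\le\kappa$, the sum is at most $e\exp(\kappa)$ for all weights. The number of agents needed for a given accuracy is then independent of the horizon.
\item If $w_t=(1-\gamma)\gamma^t$, $L_t=L$ and $\gamma(1+L)<1$, the sum is at most $(1-\gamma)e/(1-\gamma(1+L))$. This should be compared with (\ref{eq:old}).
\item If instead $\gamma(1+L)\ge1$ and $e\le1$, put $\beta\triangleq\log(1/\gamma)/\log(1+L)$. The sum is at most $\int_0^1\min\{1,e^\beta/y\}\,dy=e^\beta(1+\beta\log(1/e))$. The exponent is of the type found by \citet{motte}, but the constant is now universal.
\end{itemize}

Our lower bound applies to a larger class than local policies. Call a policy \textit{communication-free} if each agent uses only its index, its own states, its own past actions and rewards, and private or shared randomness. The proof is in Appendix~\ref{app:lower}.

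\begin{theorem}\label{thm:lower}
For every sequence $L_t\in[0,1]$, there is a model with $|\cX|=8$, $|\cU|=2$, $M_R=2$ and $L_R=1$ that obeys Assumptions~\ref{as:r} and~\ref{as:P} and has the following property. For every even $N$ there are initial states such that, for all weights and all communication-free policies $\pi$,
\begin{align*}
v^*_{\mathrm{MARL}}-v_{\mathrm{MARL}}(\pi)\ge c\sum_{t\ge2}w_t\min\{1,A_t/\sqrt N\}.
\end{align*}
\end{theorem}

Since $A_t$ is non-decreasing, omitting $t=0,1$ costs at most a factor $2$ when $w_0+w_1\le1/2$. In that case, for fixed $|\cX|\ge8$ and $|\cU|\ge2$, the two bounds agree up to a factor $\mathcal{O}(\log^{3/2}N)$.

\section{Error Improvement for Moderate Horizons}

Unless the horizon is exponentially long in $|\cX|$, a shorter version of the argument gives a better bound. It is also proven in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:special}
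If (\ref{eq:track}) is required only for $t<T$, then $(|\cX|\log N)^{3/2}$ can be replaced by $\sqrt{|\cX|\log N}\log(NT)$. For $w_t=(1-\gamma)\gamma^t$, inequality (\ref{eq:price}) holds with
\begin{align*}
e\triangleq\frac1{\sqrt N}\left[\sqrt{|\cX|\log N}\,\log\frac N{1-\gamma}+\sqrt{|\cU|}\right].
\end{align*}
\end{theorem}

\section{Roadmap of the Proof}

A centralised policy cannot be compared with its own mean-field limit, because it may turn a small fluctuation into a large decision. We therefore bound the distance from its trajectory to the \textit{set} of all mean-field trajectories.

\begin{itemize}
\item By duality, this distance is the amount by which the agents can beat the optimal single-agent value for a reward that is chosen in hindsight. The coupling can be absorbed into that reward. Lemma~\ref{lem:core} bounds the amount and is the core of the paper.
\item The future affects the past only through the value function, which has $|\cX|$ coordinates. After rounding it, we can \textit{bisect} a time interval into two separate problems. A level of bisections costs $\mathcal{O}(\sqrt{|\cX|\log N/N})$. This already proves Theorem~\ref{thm:special}.
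\item To remove the horizon, we must skip most levels. If the value function is nearly constant across the states at some time, we can \textit{restart} there without recording anything about it. We make all such restarts in one step.
\item Between restarts, the value function separates some states. It is almost a martingale along the path of an agent, so agents seldom cross the separation. After $\mathcal{O}(\log N)$ bisections, we can \textit{split} the problem into problems with fewer states.
\item After $|\cX|$ rounds of these operations, nothing is left. The number of steps is $\mathcal{O}(|\cX|\log N)$, whatever the horizon.
\end{itemize}

\section{Conclusions}

In finite-state mean-field MARL, the worst-case price of locality is $\sum_tw_t\min\{1,A_t/\sqrt N\}$, up to a logarithmic factor. The horizon matters only through the amplification $A_t$. We do not know whether the factor $\log^{3/2}N$ can be removed, or what the best power of $|\cX|$ is. Our results concern approximation and do not address the cost of solving the MFC problem. They also do not cover common noise that is revealed over time, which would be a natural next step.

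\appendix

\section{Proof of Theorems \ref{thm:track}, \ref{thm:price} and \ref{thm:special}}\label{app:main}

We write $k\triangleq|\cX|$. The symbol $\langle\cdot,\cdot\rangle$ denotes the integral of a function against a measure. When the kernel does not depend on the population, $P_tV(x,u)\triangleq\langle V,P_t(x,u)\rangle$.

\subsection{Auxiliary Lemmas}

The following lemmas are proven in Appendices~\ref{app:exec} and~\ref{app:core}.

\begin{lemma}\label{lem:exec}
If the agents execute a local policy $\pi$, then for every $t$,
\begin{align*}
|\E\bar r_t(\rho_t^N)-\bar r_t(\rho_t^\pi)|\le S_RA_t\big[\sqrt{|\cX|}+\sqrt{|\cU|}\big]/\sqrt N.
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:core}
Suppose that the kernels $P_t(x,u)$ do not depend on the population. Let $\omega_0,\cdots,\omega_{T-1}\ge0$ sum to $1$. For functions $f_t:\cX\times\cU\to\mathbb{R}$, define $V_T^f\triangleq0$ and $V_t^f(x)\triangleq\max_u(f_t+P_tV_{t+1}^f)(x,u)$. Then, under every centralised policy,
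\begin{align}
\E\max_{f:\,0\le f_t\le\omega_t}\left[\sum_{t<T}\langle f_t,\rho_t^N\rangle-\langle V_0^f,\mu_0\rangle\right]\le C\sqrt{\frac{k\log N}N}\min\{k\log N,\log(NT)\}.\label{eq:core}
\end{align}
\end{lemma}

The right side of (\ref{eq:core}), which we denote by $e_T$, does not depend on the action space.

\subsection{Proof of the Theorems}

\textit{Freezing the kernels.} Fix a centralised policy and a horizon $T$. There are finitely many trajectories up to time $T$. For each of them, consider the single-agent problem with kernels $P_t(\cdot,\cdot,\rho_t^N)$ and initial distribution $\mu_0$. Its state-action flows $n=(n_t)_{t<T}$ form a polytope, and each flow is generated by some local policy $\pi$. Put $\delta_t\triangleq|\rho_t^N-n_t|_1$ and $d_t\triangleq|\rho_t^\pi-n_t|_1$. Then $d_0=0$, and Assumption~\ref{as:P} gives $d_{t+1}\le d_t+L_t(d_t+\delta_t)$. Therefore,
\begin{align}
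\frac{|\rho_t^N-\rho_t^\pi|_1}{A_t}\le h_t\triangleq\frac{\delta_t}{A_t}+\sum_{s<t}\frac{L_s\delta_s}{A_{s+1}}.\label{eq:h}
\end{align}
Note that $h_t$ is convex in $n$.

\textit{Duality.} Let $\lambda$ be a probability vector on $\{0,\cdots,T-1\}$. Set $G_t\triangleq A_t^{-1}\sum_{s\ge t}\lambda_s$ and
\begin{align*}
\omega_t\triangleq G_t-G_{t+1}=\lambda_t/A_t+L_tG_{t+1}.
\end{align*}
Then $\sum_t\omega_t=1$ and $\sum_t\lambda_th_t=\sum_t\omega_t\delta_t$. By the minimax theorem, on each trajectory,
\begin{align}
\min_n\sum_t\lambda_th_t=\max_{g:\,|g_t|\le\omega_t}\left[\sum_t\langle g_t,\rho_t^N\rangle-\langle V_0,\mu_0\rangle\right],\label{eq:dual}
\end{align}
where $V$ is the optimal value function for the rewards $g$ and the frozen kernels. It satisfies $|V_t|\le G_t$.

\textit{Removing the coupling.} Consider a new model whose actions are pairs $(u,\zeta)$, where $\zeta$ ranges over the finite set of possible empirical distributions. Its kernel is $P_t(x,u,\zeta)$, which does not depend on the population. The original process is a centralised policy in this model, in which agent $i$ plays $(u_t^i,\rho_t^N)$. Given the trajectory and $g$, define
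\begin{align*}
f_t(x,(u,\zeta))\triangleq g_t(x,u)+\langle V_{t+1},P_t(x,u,\rho_t^N)-P_t(x,u,\zeta)\rangle.
\end{align*}
Backward induction gives $V^f=V$, and $f_t=g_t$ on the actions that are played. Moreover, $|f_t|\le\omega_t+2L_tG_{t+1}\le3\omega_t$. The bracket in (\ref{eq:core}) is positively homogeneous in $f$, and it is unchanged when a constant is added to $f_t$. Hence Lemma~\ref{lem:core} bounds the expectation of (\ref{eq:dual}) by $6e_T$.

\textit{All times at once.} This holds for every $\lambda$. We apply the minimax theorem again, to $\lambda$ and to the choice of one flow per trajectory. It yields a choice with $\E h_t\le6e_T$ for all $t<T$. By (\ref{eq:h}), this proves the first part of Theorem~\ref{thm:special}, and also (\ref{eq:track}) for $t<T$.

Now extend $\pi$ arbitrarily after time $T$. The pair $(\{\rho_t^N\},\pi)$ takes values in a compact metrizable product space, on which each $|\rho_t^N-\rho_t^\pi|_1$ is continuous. The law of the first component does not depend on $T$. A weak limit point of the joint laws as $T\to\infty$ therefore proves Theorem~\ref{thm:track}.

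\textit{Values.} The function $\bar r_t$ is $S_R$-Lipschitz in $|\cdot|_1$. By Theorem~\ref{thm:track}, the value of any centralised policy is at most $v^*_{\mathrm{MF}}+CS_R\sum_tw_t\min\{1,eA_t\}$. By Lemma~\ref{lem:exec} and $|\bar r_t|\le M_R$, every local policy satisfies $v_{\mathrm{MARL}}(\pi)\ge v_{\mathrm{MF}}(\pi)-CS_R\sum_tw_t\min\{1,eA_t\}$. This proves Theorem~\ref{thm:price}. For the second part of Theorem~\ref{thm:special}, use its first part with $T=\lceil\log N/(1-\gamma)\rceil$. The remaining times have total weight at most $1/N$.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

A state consists of a role (leader or follower), a bit, and a health status. Initially half of the agents are leaders, all bits are $0$, and everyone is healthy. In the transition from time $0$, each leader's bit is replaced by a fair coin. In the transition from time $1$, each follower's bit is replaced by its action. Roles and bits do not change otherwise.

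For a state distribution $\mu$, let $\iota$ be the infected fraction and let
\begin{align*}
\eta\triangleq\tfrac12|\mu(\text{leader with bit }1)-\mu(\text{follower with bit }1)|.
\end{align*}
At times $t\ge2$, the reward is $-(\iota+\eta)$, and a healthy agent becomes permanently infected with probability $L_t\max\{\iota,\eta\}$. Before that, there are no rewards or infections. Both $\iota$ and $\eta$ are $\frac12$-Lipschitz in $|\cdot|_1$, so the assumptions hold. A central controller lets each follower copy a different leader and obtains the value $0$.

Under a communication-free policy, the followers' bits are independent of the leaders' coins. The atoms of a $\mathrm{Binomial}(n,\frac12)$ law are at most $\min\{\frac12,n^{-1/2}\}$. Hence $\eta\ge c/\sqrt N$ at time $2$ with probability at least $\frac12$. Condition on such a value of $\eta$, which stays fixed afterwards. Since it is positive, it is at least $1/(2N)$. Put $B_t\triangleq A_t/A_2\ge A_t/4$ and $z_t\triangleq\iota_t+\eta$. It suffices to show that $\E z_t\ge c\min\{1,\eta B_t\}$ for $t\ge2$.

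Given the past, $z_{t+1}$ has mean at most $(1+L_t)z_t$ and variance at most $L_tz_t/N$. Thus $\E z_t\le\eta B_t$, and
\begin{align*}
\frac{\E z_t^2}{B_t^2}\le\eta^2+\frac\eta N\sum_{s\ge2}\frac{L_sB_s}{B_{s+1}^2}\le\eta^2+\frac\eta N\le3\eta^2.
\end{align*}
By Jensen's inequality, $\E\iota_{t+1}\ge\E\iota_t+L_t\max\{\E\iota_t,\eta\}-3L_t\eta^2B_t^2$. Compare this with the sequence $y_2=0$, $y_{t+1}=y_t+L_t\max\{y_t,\eta\}$. The update is increasing and $(1+L_t)$-Lipschitz, so
\begin{align*}
y_t-\E\iota_t\le3\eta^2B_t\sum_{2\le s<t}L_sB_s\le3\eta^2B_t^2.
\end{align*}
Up to and including the first time at which $y_t\ge\eta$, we have $\sum_{2\le s<t}L_s<2$, and so $B_t<8$. From then on, $y_t$ is multiplied by $1+L_t$ at each step. Hence $\max\{y_t,\eta\}\ge\eta B_t/8$ for all $t\ge2$.

It follows that $\E z_t\ge\eta B_t/8-3\eta^2B_t^2\ge\eta B_t/16$ as long as $\eta B_t\le1/48$. At all other times $\E z_t\ge c$, because $z_t\ge\eta$ is non-decreasing and $B_t$ at most doubles in a step.\qed

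\section{Proof of Lemma \ref{lem:exec}}\label{app:exec}

This is a standard coupling. Give each agent a twin that has the same initial state, follows $\pi$, and moves with the kernels $P_t(\cdot,\cdot,\rho_t^\pi)$. The twins are independent, and their empirical distribution $\hat\rho_t$ has mean $\rho_t^\pi$. By the Cauchy--Schwarz inequality, $\E\|\hat\rho_t-\rho_t^\pi\|\le e'\triangleq[\sqrt{|\cX|}+\sqrt{|\cU|}]/\sqrt N$.

While an agent agrees with its twin, let them take the same action and couple their transitions maximally. Let $p_t$ be the expected fraction of pairs that have separated by time $t$. Then $\E\|\rho_t^N-\rho_t^\pi\|\le2p_t+e'$ and $p_{t+1}\le p_t+\frac12L_t(2p_t+e')$. Hence $2p_t+e'\le e'A_t$. The expected rewards differ by at most $2M_Rp_t+L_R(2p_t+e')\le S_Re'A_t$.\qed

\section{Proof of Lemma \ref{lem:core}}\label{app:core}

Put
\begin{align*}
\theta\triangleq\sqrt{k\log N/N},\qquad K\triangleq N^4.
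\end{align*}
The left side of (\ref{eq:core}) is at most $1$. We may therefore assume that $\theta\le1/2$ and that $N$ exceeds a large universal constant. In particular, $k\le N$. Fix a maximizer $f$ for each trajectory, so that $f$ is a random variable with finitely many values.

\subsection{Cells}

A \textit{cell} consists of the following data.
\begin{itemize}
\item Times $a<b$, a \textit{tube} of sets $X_t\subseteq\cX$ for $a\le t\le b$, and a set $S\subseteq\{a,\cdots,b-1\}$ of \textit{paid} times.
\item A set $\cN$ of agents, determined by $\cF_a$, all of which lie in $X_a$ at time $a$.
\item \textit{Costs} $\alpha_t(x,u)\ge0$ for $a\le t<b$ and $x\in X_t$, with $\min_u\alpha_t(x,u)=0$.
\end{itemize}
Write $S^\circ\triangleq S\setminus\{a\}$ and $\omega(S)\triangleq\sum_{t\in S}\omega_t$. The \textit{size} of the cell is $\ell\triangleq\omega(S^\circ)$.

The \textit{boundary} of the cell has two parts. Its \textit{side} consists of the points $(t,x)$ with $a<t\le b$ and $x\notin X_t$. Its \textit{end} consists of the points $(b,x)$ with $x\in X_b$. An agent of $\cN$ \textit{stops} at the first time $\tau$ at which it is on the boundary. It \textit{leaks} if it stops on the side.

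For rewards $g$ and a boundary payoff $h$, let $\Val(g;h)$ be the function $V$ that equals $h$ on the boundary and satisfies $V_t(x)=\max_u(g_t+P_tV_{t+1})(x,u)$ for $a\le t<b$, $x\in X_t$. It is monotone in $(g,h)$, and adding a constant to $h$ adds the same constant to $V$. Let $f^S_t$ equal $f_t$ for $t\in S$ and $0$ otherwise. The \textit{value function} of the cell and the \textit{score} of agent $i\in\cN$ are
\begin{align*}
D\triangleq\Val(f^S-\alpha;0),\qquad \Delta^i\triangleq\sum_{t=a}^{\tau-1}(f_t^S-\alpha_t)(x_t^i,u_t^i)-D_a(x_a^i).
\end{align*}
Since $\min_u\alpha_t=0$, we have $0\le D_a\le\omega(S)$, and $0\le D_t\le\ell$ for $t>a$. If $\ell=0$, then $D_a=\max_u(f_a^S-\alpha_a)$, so all scores are non-positive.

We construct families of cells, called \textit{stages}. Stage $0$ is the single cell with $a=0$, $b=T$, $X_t=\cX$, $S=\{t:\omega_t>0\}$, all agents, and $\alpha=0$. Every stage will have the following properties.
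\begin{itemize}
\item[(P1)] For each $t$, the cells with $a\le t<b$ have disjoint sets $\cN$ and disjoint sets $X_t$.
\item[(P2)] If $t\in S^\circ$, then $\omega_t>0$ and $X_t\ne\emptyset$.
\item[(P3)] The intervals, tubes and paid times are deterministic, although they may depend on the law of $f$. The sets $\cN$ are functions of the trajectory, and the costs are functions of $f$.
\end{itemize}
By (P1) and (P2), the sums over the cells of a stage obey
\begin{align}
\sum_{\text{cells}}\omega(S)\frac{|\cN|}N\le1,\qquad\sum_{\text{cells}}\ell\le\sum_{\text{cells}}\sum_{t\in S^\circ}\omega_t|X_t|\le k.\label{eq:pack}
\end{align}
For stage $j$, define the total score, the total cost and the expected leakage by
\begin{align*}
\Delta_j\triangleq\frac1N\sum_{\text{cells}}\sum_{i\in\cN}\Delta^i,\qquad Q_j\triangleq\frac1N\sum_{\text{cells}}\sum_{i\in\cN}\sum_{t=a}^{\tau-1}\alpha_t(x_t^i,u_t^i),\qquad\Lambda_j\triangleq\frac1N\sum_{\text{cells}}\ell\,\E[\text{number of leaks}].
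\end{align*}
The left side of (\ref{eq:core}) is $\E\Delta_0$. From (\ref{eq:pack}) and $D_a\ge0$, we get
\begin{align}
Q_j\le1-\Delta_j.\label{eq:cost}
\end{align}

\textit{Sub-cells.} Given a cell and times $a\le a'<b'\le b$, restrict the tube to $[a',b']$, restrict the paid times to $[a',b')$, and keep the agents with $\tau>a'$. For a payoff $h$ on the new boundary, set
\begin{align*}
Y\triangleq\Val(-\alpha;h),\qquad\alpha'_t\triangleq\alpha_t+Y_t-P_tY_{t+1}.
\end{align*}
Then $\alpha'\ge0$ and $\min_u\alpha'_t=0$, so this defines a cell. Its value function is $D'=\Val(f^S-\alpha;h)-Y$. Also, $Y$ lies between the extreme values of $h$.

Suppose that $h\le D-\varphi$ on the new boundary for some constant $\varphi$. Then $D'+Y\le D-\varphi$ throughout the sub-cell. Consider an agent with stopping time $\tau'$, stopping point $p$ and score $\Delta'^{\,i}$ in the sub-cell, and put
\begin{align*}
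M^i\triangleq\sum_{t=a'}^{\tau'-1}\left[Y_{t+1}(x_{t+1}^i)-P_tY_{t+1}(x_t^i,u_t^i)\right].
\end{align*}
Telescoping gives $\Delta'^{\,i}+M^i=\sum_{t=a'}^{\tau'-1}(f_t^S-\alpha_t)(x_t^i,u_t^i)+h(p)-(D'+Y)_{a'}(x_{a'}^i)$. Consequently,
\begin{align}
\sum_{t=a'}^{\tau'-1}(f_t^S-\alpha_t)(x_t^i,u_t^i)+D(p)-D_{a'}(x_{a'}^i)\le\Delta'^{\,i}+M^i+(D-\varphi-h)(p).\label{eq:sub}
\end{align}
If consecutive sub-cells cover $[a,b]$, the left sides of (\ref{eq:sub}) add up to the score $\Delta^i$ in the original cell.

\subsection{Three Operations}

A \textit{step} applies one of the operations below to every cell of positive size, and leaves the other cells unchanged. Each operation preserves (P1)--(P3), and no child is larger than its parent. For each step, we shall obtain
\begin{align}
\Delta_j\le\Delta_{j+1}+M_j+R_j.\label{eq:step}
\end{align}
Here $M_j$ is the sum of all terms $M^i/N$ of the step, and $R_j\ge0$ is a function of $f$ plus a function of the trajectory. Inequality (\ref{eq:step}) holds for \textit{every} pair of a value of $f$ and a trajectory.

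\textbf{Bisection.} Call $m\in S^\circ$ central if the parts of $S^\circ$ strictly before and strictly after $m$ both have weight at most $2\ell/3$. The central times have total weight at least $\ell/3$. Choose one that minimizes $|X_m|$, so that
\begin{align}
\ell|X_m|\le3\sum_{t\in S^\circ}\omega_t|X_t|.\label{eq:central}
\end{align}
The \textit{code} of the cell is the vector $\lfloor KD_m/\ell\rfloor\in\{0,\cdots,K\}^{X_m}$. The first child is the sub-cell on $[a,m]$, with $h=0$ on its side and $h=(\ell/K)\lfloor KD_m/\ell\rfloor$ on its end. The second child is the sub-cell on $[m,b]$ with $h=0$, for which $Y=0$. Both have size at most $2\ell/3$. Inequalities (\ref{eq:sub}), with $\varphi=0$, and (\ref{eq:pack}) give (\ref{eq:step}) with
\begin{align}
R_j=1/K,\qquad\Lambda_{j+1}\le\Lambda_j.\label{eq:bis}
\end{align}

\textbf{Restart.} Let $O_t\triangleq\max_{X_t}D_t-\min_{X_t}D_t$ and $o_t\triangleq\E O_t$, where extrema over an empty set are $0$. Starting from $a_0=a$, let $a_{n+1}$ be the first time $t>a_n$ such that
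\begin{align}
o_t\le\omega(S^\circ\cap(a_n,t])/K.\label{eq:greedy}
\end{align}
Since $o_b=0$, this sequence reaches $b$. The children are the sub-cells on the intervals $[a_n,a_{n+1}]$, with $h=0$ on the end and $h=-\ell$ on the side. Apply (\ref{eq:sub}) with $\varphi=\min_{X_{a_{n+1}}}D_{a_{n+1}}\in[0,\ell]$. Its last term is at most $O_{a_{n+1}}$ on the end and at most $\ell$ on the side. By (\ref{eq:greedy}), $\sum_no_{a_{n+1}}\le\ell/K$. An agent leaks from exactly one child if it leaks from the parent, and from none otherwise. Hence (\ref{eq:step}) holds with
\begin{align}
\E R_j\le k/K+\Lambda_j,\qquad\Lambda_{j+1}\le\Lambda_j.\label{eq:res}
\end{align}
The new costs are determined by the old costs, so no code is recorded.

\textbf{Split.} Let $q=\mathcal{O}(\log N)$ be the least integer with $(2/3)^q\le K^{-11}$. A \textit{round} consists of one restart, $2q$ bisections and one split. Consider a cell $J$ of positive size just before the split. It descends from a cell $I$ created by the restart of this round. Let $\ell_J,\ell_I$ be their sizes, and let $D^*$ be the value function of the parent of $I$. On space-time points, define the deterministic pseudo-metric and the radius
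\begin{align*}
d(p,p')\triangleq\E|D^*(p)-D^*(p')|,\qquad\delta\triangleq\ell_I/K^3.
\end{align*}
Let $a,X_t,S$ refer to $J$. Join $x,y\in X_a$ if $d((a,x),(a,y))<2\delta$. For each connected component $B$, create a child with the same interval and costs as $J$. Its agents are those of $J$ that start in $B$, and its tube is
\begin{align*}
X_t^B\triangleq\{y\in X_t:d((t,y),(a,x))<\delta\text{ for some }x\in B\}.
\end{align*}
Its paid times are obtained from $S$ by deleting every $t\in S^\circ$ for which $X_t^B=\emptyset$ or $X_t^B=X_t$. The tubes of the children are disjoint, and each has diameter at most $2k\delta$.

Few times are deleted because $X_t^B=X_t$. Indeed, at such a time, $o_t\le2k^2\delta\le\ell_I/K^2$. On the other hand, $t$ is interior to $I=[a_n,a_{n+1}]$, so (\ref{eq:greedy}) fails at $t$. Thus $t$ is a paid time of $I$ such that the paid times in $(a_n,t]$ weigh less than $\ell_I/K$. All such times in $I$ together weigh at most $\ell_I/K$.

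An agent \textit{escapes} if it stops in its child at a point $(t,x)$ with $x\in X_t\setminus X_t^B$. Put
\begin{align*}
\Xi\triangleq\frac1N\sum_J\ell_J\,\E[\text{number of escapes in }J].
\end{align*}
The value function of $J$ is non-negative, so it dominates those of its children. Costs are non-negative too. The score of an agent therefore drops by at most the rewards that it no longer collects. These are at most $\ell_J$ if it escapes. Otherwise they come only from times with $X_t^B=X_t$. Hence (\ref{eq:step}) holds with
\begin{align}
M_j=0,\qquad\E R_j\le k/K+\Xi,\qquad\Lambda_{j+1}\le\Lambda_j+\Xi.\label{eq:spl}
\end{align}

\subsection{Auxiliary Lemmas}

The following lemmas are proven in Appendices~\ref{app:mart} and~\ref{app:escape}.

\begin{lemma}\label{lem:mart}
Every step satisfies $\E M_j\le4\theta\,\E Q_j+C\theta$.
\end{lemma}

\begin{lemma}\label{lem:escape}
Suppose that a round begins at stage $j_0$, and that $\Lambda_{j_0}\le1$ and $\sum_{j<j_0}\E R_j\le1$. Then its split satisfies $\Xi\le19k/K$.
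\end{lemma}

\subsection{Proof of the Lemma}

Perform $k$ rounds. By (\ref{eq:bis}), (\ref{eq:res}), (\ref{eq:spl}), Lemma~\ref{lem:escape} and induction on the rounds,
\begin{align*}
\Lambda_j\le\frac{19k^2}K,\qquad\sum_j\E R_j\le\frac{k(2q+21k+19k^2)}K\le\frac CN.
\end{align*}
Both quantities are at most $1$, so Lemma~\ref{lem:escape} applies in every round. Each split strictly decreases $|X_t|$ at every time that remains in $S^\circ$. By (P2), all cells have size $0$ after $k$ rounds. The final score is therefore non-positive.

Combining (\ref{eq:cost}), (\ref{eq:step}) and Lemma~\ref{lem:mart}, we obtain
\begin{align*}
\E\Delta_j\le\E\Delta_{j+1}+4\theta(1-\E\Delta_j)+C\theta+\E R_j.
\end{align*}
It follows that $(\E\Delta_j)_+\le(\E\Delta_{j+1})_++C\theta+\E R_j$. Summing over the $k(2q+2)$ steps gives $\E\Delta_0\le C\theta k\log N$.

For the other bound, delete from the paid times of stage $0$ all $t$ with $\omega_t<1/(NT)$. This lowers $\Delta_0$ by at most $1/N$. Then use only bisections. After $\mathcal{O}(\log(NT))$ steps, all sizes are below $1/(NT)$ and hence equal to $0$. The same recursion gives $\E\Delta_0\le C\theta\log(NT)$.\qed

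\section{Proof of Lemma \ref{lem:mart}}\label{app:mart}

Only bisections and restarts need to be considered. Take a cell of size $\ell>0$ at stage $j$. Its \textit{scale} is the integer power $\sigma$ of $2$ with $\sigma/2<\ell\le\sigma$. The functions $Y$ of its children satisfy $|Y|\le\sigma$. They are determined by the codes of its bisected ancestors, together with its own code if the present step is a bisection. For the moment, fix these codes to be arbitrary constants.

\textit{One agent.} Follow an agent through the first child in a bisection, or through all children in a restart, until its last stopping time $\tau$. Put $y_a\triangleq Y_a(x_a^i)$ and $y_{t+1}\triangleq Y_{t+1}(x_{t+1}^i)$, where $Y$ belongs to the child that contains the transition from $t$ to $t+1$. For this $Y$, we have $y_t\ge Y_t(x_t^i)$. Indeed, equality holds except at a restart time, where $y_t=0$ and $Y\le0$. Therefore,
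\begin{align*}
b_t\triangleq P_tY_{t+1}(x_t^i,u_t^i)-y_t\le\alpha_t(x_t^i,u_t^i).
\end{align*}
The terms $M^i$ of the agent add up to $y_\tau-y_a-\sum_tb_t$. Let $g_t\triangleq1+\theta y_t/\sigma\in[1-\theta,1+\theta]$ and
\begin{align*}
Z^i\triangleq\prod_{t=a}^{\tau-1}\frac{g_{t+1}}{g_t+\theta b_t/\sigma}.
\end{align*}
Each factor is positive and has conditional mean $1$ given $\cF_t$. From $\log(1+z)\le z$, we get
\begin{align*}
\log Z^i\ge\log g_\tau-\log g_a-\frac\theta\sigma\sum_t\frac{b_t}{g_t}.
\end{align*}
Since $\theta\le1/2$, we have $(1+\theta)b_t/g_t\le b_t+4\theta(b_t)_+$. Also, $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$, so $|(1+\theta)(\sigma/\theta)\log g_t-y_t|\le\frac52\theta\sigma$. Hence, on every trajectory,
\begin{align}
y_\tau-y_a-\sum_tb_t\le4\theta\sum_t\alpha_t(x_t^i,u_t^i)+5\theta\sigma+\frac{(1+\theta)\sigma}\theta\log Z^i.\label{eq:one}
\end{align}

\textit{One scale.} Let $Z_\sigma$ be the product of the $Z^i$ over all agents of all cells of scale $\sigma$. By (P1), each transition of each agent occurs in at most one factor. Transitions are conditionally independent, so $\E Z_\sigma=1$ for fixed codes. Let $n_\sigma$ be the number of possible values of the codes on which $Z_\sigma$ depends. When the actual random codes are inserted, $Z_\sigma$ is at most the sum of $n_\sigma$ variables of mean $1$. By Jensen's inequality, $\E\log Z_\sigma\le\log n_\sigma$.

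\textit{All scales.} Consider a cell of size $\ell$ that is bisected at time $m$, in the present step or an earlier one. Suppose that $n$ bisection steps lie between its stage and stage $j$. Its descendants at stage $j$ have size at most $(2/3)^n\ell$, so their distinct scales sum to at most $4(2/3)^n\ell$. Its code adds $|X_m|\log(K+1)$ to $\log n_\sigma$ for each of these scales. Each value of $n$ corresponds to at most one bisection step. By (\ref{eq:pack}) and (\ref{eq:central}),
\begin{align*}
\sum_\sigma\sigma\log n_\sigma\le\sum_{n\ge0}4(2/3)^n\cdot3k\log(K+1)\le Ck\log N.
\end{align*}
Summing (\ref{eq:one}) over agents and cells, and using (\ref{eq:pack}), we conclude that
\begin{align*}
\E M_j\le4\theta\,\E Q_j+10\theta+\frac{Ck\log N}{\theta N}\le4\theta\,\E Q_j+C\theta.\tag*{\qedsymbol}
\end{align*}

\section{Proof of Lemma \ref{lem:escape}}\label{app:escape}

\textit{An independent copy.} Let $\tilde f$ have the law of $f$ and be independent of the trajectory. A tilde marks quantities computed from $\tilde f$ and the actual trajectory, and $\tilde\E$ averages over $\tilde f$ only. By (P3), the intervals, tubes and agents are unchanged. Independence gives $\E\tilde M_j=0$, and the additive form of $R_j$ gives $\E\tilde R_j=\E R_j$. Since $\tilde\Delta_0\ge-1$, inequality (\ref{eq:step}) yields $\E\tilde\Delta_{j_0}\ge-2$. By (\ref{eq:cost}), $\E\tilde Q_{j_0}\le3$.

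For a cell of stage $j_0$, with value function $\tilde D$, define
\begin{align*}
\tilde b_t\triangleq P_t\tilde D_{t+1}-\tilde D_t\le\tilde\alpha_t,\qquad\bar b_t\triangleq\tilde\E|\tilde b_t|.
\end{align*}
The function $\tilde D$ vanishes where an agent stops. The expected sum of $\tilde b_t$ along the path of an agent is therefore minus the expected initial value, which is at least $-\omega(S)$. Using $|\tilde b_t|\le2\tilde\alpha_t-\tilde b_t$ and (\ref{eq:pack}), we find
\begin{align}
\frac1N\,\E\sum_{\text{cells}}\sum_{i\in\cN}\sum_{t=a}^{\tau-1}\bar b_t(x_t^i,u_t^i)\le2\,\E\tilde Q_{j_0}+1\le7.\label{eq:budget}
\end{align}

\textit{One child of the restart.} Fix a child $I$ on $[a',b']$ with $\ell_I>0$. The symbols $\tilde D,\tilde b,\bar b,o,\ell$ refer to its parent, so $d(p,p')=\tilde\E|\tilde D(p)-\tilde D(p')|$. For a quantity $W^i$ attached to the agents of $I$, write $\E_I[W]\triangleq\frac1N\E\sum_{i\in\cN}W^i$, where $\cN$ is the set of agents of $I$. Let $\mathbb{P}_I$ be the corresponding measure, whose mass is at most $1$.

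Let $z_t\triangleq(t\wedge\tau,x^i_{t\wedge\tau})$ be the position of an agent stopped in $I$. The function $\tilde D$ vanishes on the side, so we identify all side points. Then $z_t$ has at most $k+1$ possible values at each time. For $a'\le t\le s\le b'$ and each value of $\tilde f$,
\begin{align}
\tilde D(z_t)=\E\Big[\tilde D(z_s)-\sum_{t\le n<s\wedge\tau}\tilde b_n(x_n^i,u_n^i)\,\Big|\,\cF_t\Big].\label{eq:doob}
\end{align}
Let $\tilde\varphi\triangleq\min_{X_{b'}}\tilde D_{b'}$ and $\psi(p)\triangleq\tilde\E|\tilde D(p)-\tilde\varphi|$. Then $\psi\le o_{b'}$ on the end of $I$, and $\psi\le\ell$ on its side. Applying (\ref{eq:doob}) with $s=b'$ gives, for every $t$,
\begin{align*}
\E_I[\psi(z_t)]\le\beta_I\triangleq o_{b'}+\ell\,\mathbb{P}_I(\text{leak})+\E_I\Big[\sum_{a'\le n<\tau}\bar b_n(x_n^i,u_n^i)\Big].
\end{align*}
By (\ref{eq:greedy}) and (\ref{eq:budget}),
\begin{align}
\sum_I\beta_I\le k/K+\Lambda_{j_0}+7\le9.\label{eq:beta}
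\end{align}

\textit{Motion in the pseudo-metric.} Let $I'$ be a descendant of $I$ after $q$ bisections, with interval $[s_0,s_1]$. For $s_0\le t\le s_1$, define the non-negative martingales
\begin{align*}
m_t(p)\triangleq\psi(p)\,\mathbb{P}(z_{s_1}=p\mid\cF_t),\qquad H_t\triangleq\E\Big[\sum_{s_0\le n<s_1\wedge\tau}\bar b_n(x_n^i,u_n^i)\,\Big|\,\cF_t\Big].
\end{align*}
Put $\beta_{I'}\triangleq\E_I[H_{s_0}]$, so that $\sum_{I'}\beta_{I'}\le\beta_I$. Write (\ref{eq:doob}) with $s=s_1$ at two times $t,t'$, subtract $\tilde\varphi$ from both sides, and take the $\tilde\E$-mean of the absolute difference. This gives
\begin{align}
d(z_t,z_{t'})\le\sum_p|m_t(p)-m_{t'}(p)|+H_t+H_{t'}.\label{eq:motion}
\end{align}
Call an agent \textit{exceptional} for $I'$ if $\max_tH_t\ge\delta/4$ or $\max_t\sum_pm_t(p)\ge K\ell_I$. By Doob's maximal inequality,
\begin{align}
\mathbb{P}_I(\text{exceptional})\le\frac{4\beta_{I'}}\delta+\frac{\beta_I}{K\ell_I}.\label{eq:exc}
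\end{align}

\textit{Counting escapes.} Let $J$ range over the descendants of $I'$ after the remaining $q$ bisections. An agent that escapes in $J$ moves a distance of at least $\delta$ from its starting point in $J$. Suppose that it is not exceptional. By (\ref{eq:motion}), one of the at most $k+1$ processes $W_t(p)\triangleq(K\ell_I-m_t(p))_+$ then moves by at least $\delta/(2k+2)$ from its starting value in $J$.

Each $W(p)$ is a submartingale with values in $[0,K\ell_I]$. For stopping times $\tau_1\le\tau_2$, it therefore satisfies $\E(W_{\tau_2}-W_{\tau_1})^2\le\E W_{\tau_2}^2-\E W_{\tau_1}^2$. Take $\tau_1$ to be the start of $J$, and $\tau_2$ to be the first time of such a move, or the end of $J$ if there is none. The right sides add up, over all $J$, to at most $(K\ell_I)^2$. Summing also over $p$, we obtain
\begin{align}
\sum_J\mathbb{P}_I(\text{escapes in }J,\text{ not exceptional})\le(k+1)\frac{(2k+2)^2(K\ell_I)^2}{\delta^2}=4(k+1)^3K^8\le K^{10}.\label{eq:count}
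\end{align}
The sizes satisfy $\sum_J\ell_J\le\ell_{I'}\le K^{-11}\ell_I$ and $\ell_J\le K^{-11}\ell_{I'}$. Together with (\ref{eq:exc}) and (\ref{eq:count}), this yields
\begin{align*}
\sum_J\ell_J\,\mathbb{P}_I(\text{escapes in }J)\le\frac{4\beta_{I'}}{K^8}+\frac{\ell_{I'}\beta_I}{K\ell_I}+\frac{\ell_{I'}}K.
\end{align*}
The sum over $I'$ is at most $(2\beta_I+\ell_I)/K$. Finally, summing over $I$ and using (\ref{eq:pack}) and (\ref{eq:beta}), we get $\Xi\le(18+k)/K\le19k/K$.\qed

\end{document}
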